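\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmarginratio=1:1]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{ass}{Assumption}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dhyp}{d_{\mathrm{hyp}}}
\newcommand{\kd}{\kappa_{\mathrm{diff}}}

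\title{BDDC preconditioners for the Stokes equations on arbitrary planar Jordan subdomains: a sharp bound in terms of the inf-sup constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subdomains agglomerated from a polygonal mesh have ragged boundaries, which the convergence theory of balancing domain decomposition by constraints (BDDC) for the Stokes equations does not cover. We consider divergence free virtual elements of degree $k\ge2$ on shape regular planar meshes. We assume only that each subdomain is bounded by a simple closed curve and has constant viscosity. With vertex and flux constraints, we prove that the condition number is at most $C\beta^{-4}(1+\log(Hk^2/h))^2$. Here $\beta$ is the smallest subdomain inf-sup constant, and $C$ depends only on the shape regularity of the elements and on the stability constants of the discrete bilinear form. For fixed $k$ the bound is attained, simultaneously in $\beta$ and $H/h$, on convex subdomains. For constant viscosity, arithmetic averaging and boundedly many edges per subdomain, we also characterize the decompositions on which boundedly many constraints per edge can give a polylogarithmic condition number. The proof replaces the usual extension theorem by a total variation estimate for planar networks. For scalar diffusion, it extends the classical log-squared bound from uniform subdomains to John and H\"older subdomains bounded by simple closed curves.
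\end{abstract}

\section{Introduction}

Balancing domain decomposition by constraints (BDDC) \cite{dohrmann} preconditions an interface problem by independent subdomain solves, coupled through a few primal unknowns. For scalar elliptic problems on subdomains made of a few coarse triangles, its condition number is of order $(1+\log(H/h))^2$, where $H$ and $h$ are the sizes of the subdomains and of the elements \cite{mdt,tw}. Li and Widlund \cite{lw} treated the Stokes equations by making the normal fluxes primal. Their bound contains the additional factor $\beta^{-2}$, where $\beta$ is the inf-sup constant of the subdomain problems.

The Virtual Element Method (VEM) \cite{basic} works on general polygonal meshes, and it provides Stokes discretizations with exactly divergence free velocities \cite{blv}. BDDC was analyzed for scalar virtual elements in \cite{bpp}. For the planar Stokes problem, Bevilacqua and Scacchi \cite{bs} obtained the estimate
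\begin{equation}\label{old}
\kappa\le C\beta^{-2}\big(1+\log(Hk^2/h)\big)^2,
\end{equation}
where $k$ is the degree. Three-dimensional problems and adaptive coarse spaces followed in \cite{bdzs,bkl}. These analyses rest on regular subdomains, which a polygonal mesh does not normally possess. It is pointed out in \cite{bs} that the ragged interfaces of the experiments are outside the classical theory, and the larger condition numbers on Voronoi meshes are attributed to them. In \cite{pbpl}, the mesh is cut in order to create regular subdomains.

The closest results on irregular subdomains are those of Klawonn, Rheinbach and Widlund \cite{krw}. They prove the log-squared bound for the dual method FETI-DP in the plane, with a constant that depends on an isoperimetric parameter, on the John and uniformity parameters of the subdomains, and on the number of their edges. Uniformity is needed there for a Sobolev extension theorem, and it is also assumed in the BDDC analysis of \cite{calvo}. John subdomains suffice for overlapping methods \cite{dkw}; see \cite{widlund} for a survey that includes almost incompressible elasticity. To our knowledge, it was not known which of these conditions BDDC really needs, nor how the constant in \eqref{old} depends on the subdomains.

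In this study we show that the inf-sup constant controls all of this dependence. Let the elements be shape regular, and let each subdomain be bounded by a simple closed curve and have constant viscosity. We prove the following.
\begin{enumerate}
\item With vertex and flux constraints,
\begin{equation}\label{new}
\kappa\le C\beta^{-4}\big(1+\log(Hk^2/h)\big)^2,
\end{equation}
where $C$ depends only on the shape regularity of the elements and on the VEM stability constants (Theorem \ref{main}). The shape of the subdomains, the number and lengths of their edges and the viscosity jumps do not enter $C$.
\item For fixed $k$, the bound \eqref{new} is attained on six convex subdomains, and no edgewise scaling improves it there (Theorem \ref{sharp}). In particular, the constant in \eqref{old} cannot be independent of the subdomains.
\item With $2m$ further constraints per edge, $\beta$ can be replaced by the $(m+1)$-st singular value of the subdomain divergence, at the price of a factor $(m+1)^2$. Conversely, for constant viscosity and arithmetic averaging, $\kappa$ is large as soon as one subdomain has more small singular values than primal constraints (Theorem \ref{necessary}). For boundedly many edges per subdomain, this gives a necessary and sufficient condition for a polylogarithmic bound (Corollary \ref{iff}).
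\item For scalar diffusion, the discrete Sobolev inequality on the subdomains implies the log-squared bound by itself (Corollaries \ref{scalar} and \ref{john}). This is false for the Stokes equations (Example \ref{chain}).
\end{enumerate}
The main tool is Lemma \ref{tv}. It compares the $\ell^1$ norm of the Neumann data of a planar network with the total variation of its Dirichlet data. The variation along an edge is the same from both sides, so no extension theorem is needed.

Sections 2 and 3 present the problem and its discretization, and Section 4 the preconditioner. The upper bounds are proved in Sections 5 and 6, and the lower bounds in Section 7. Section 8 contains some conclusions.

\section{Continuous problem}

Let $\Omega\subset\mathbb{R}^2$ be a bounded Lipschitz polygon and let $\nu>0$ be a piecewise constant viscosity. We seek $(\bu,p)\in[H^1_0(\Omega)]^2\times L^2_0(\Omega)$ such that
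\begin{equation}\label{stokes}
\int_\Omega\nu\nabla\bu:\nabla\bv+\int_\Omega p\dv\bv=\int_\Omega\mathbf{f}\cdot\bv,\qquad\int_\Omega q\dv\bu=0
\end{equation}
for all $(\bv,q)$ in the same space. We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|_1$ for the $H^1$ seminorm.

Let $\omega$ be a bounded planar domain and $d(x)=\operatorname{dist}(x,\partial\omega)$. Its inf-sup constant $\beta(\omega)$ is the largest number such that every $q\in L^2_0(\omega)$ is the divergence of some $\bv\in[H^1_0(\omega)]^2$ with $\beta(\omega)|\bv|_1\le\|q\|$. It is a \emph{John domain} with constant $c_J$ if every point $x$ can be joined to a fixed center by a curve on which $d(y)$ is at least $c_J$ times the arc length from $x$ to $y$. We use the following known facts.
\begin{itemize}
\item[\textbf{(F1)}] If $\omega$ is star-shaped with respect to a disc of radius $r$ and lies in the concentric disc of radius $R$, then $\beta(\omega)\ge r/(2R)$ \cite{cd}. If $\omega$ is a John domain, then $\beta(\omega)$ is bounded below in terms of $c_J$ \cite{adm}.
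\item[\textbf{(F2)}] If $\omega$ is simply connected, then $\|v/d\|\le4|v|_1$ for all $v\in H^1_0(\omega)$ \cite{ancona}.
\item[\textbf{(F3)}] If $\omega$ is simply connected, its hyperbolic metric of curvature $-1$ has density at most $2/d$. If $\phi$ maps the unit disc conformally into $\omega$, then Koebe's theorems give $|\phi(z)-\phi(0)|\le16\,d(\phi(0))\,|z|$ for $|z|\le1/2$ \cite{pommerenke}.
\end{itemize}

\section{Virtual element discretization}

Let $\cT_h$ be a conforming mesh of polygons $K$ of diameter $h_K$. We call their vertices \emph{nodes} and their edges \emph{sides}, and we reserve the words vertex and edge for subdomains. For some $\gamma>0$ we require:
\begin{itemize}
\item[\textbf{(A1)}] $K$ is star-shaped with respect to a disc $B_K$ with center $x_K$ and radius $\gamma h_K$;
\item[\textbf{(A2)}] any two nodes of $K$ are at least $\gamma h_K$ apart.
\end{itemize}
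Quasi-uniformity is not assumed. Joining each $x_K$ to the nodes of $K$ gives a shape regular triangulation $\cT_h^*$. Hence the number of sides of an element and the number of elements at a node are bounded in terms of $\gamma$.

For $k\ge2$ we use the reduced space of \cite{blv}, as in \cite{bs}. The local space $\bV_h^K$ consists of the fields $\bv\in[H^1(K)]^2$ with the following properties: the trace is continuous and is a polynomial of degree at most $k$ on each side; $\dv\bv$ is constant; and $-\Delta\bv-\nabla s\in G_{k-2}^\perp$ for some $s\in L^2(K)$. Here $G_{k-2}^\perp$ is the $L^2(K)$-orthogonal complement of $\nabla\mathbb{P}_{k-1}$ in $[\mathbb{P}_{k-2}]^2$. In particular, for each such trace, $\bV_h^K$ contains the extension with constant divergence and least $H^1$ seminorm. The global space $\widehat{\bV}\subset[H^1_0(\Omega)]^2$ is assembled from the local ones, and the pressures are piecewise constant.

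The discrete problem is obtained from \eqref{stokes} by replacing the viscous term with $\sum_K\nu|_K\,a_h^K(\bu,\bv)$. The forms $a_h^K$ are symmetric and satisfy
\[
\alpha_*|\bv|_{1,K}^2\le a_h^K(\bv,\bv)\le\alpha^*|\bv|_{1,K}^2\qquad\text{for all }\bv\in\bV_h^K.
\]
Unless stated otherwise, \emph{the constants in $\lesssim$, $\gtrsim$ and $\simeq$ depend only on $\gamma$, $\alpha_*$ and $\alpha^*$}. For the usual stabilizations, $\alpha_*$ and $\alpha^*$ depend on $k$; all other dependence on $k$ is displayed.

Two polynomial inequalities from \cite[Section 6]{bcmp} will be needed. Norms on a side are taken after scaling it to unit length.
\begin{itemize}
\item[\textbf{(F4)}] Let $\lambda=1+\log k$. A polynomial $u$ of degree at most $k$ on $(0,1)$ satisfies $\|u\|_\infty^2\lesssim\lambda\|u\|_{H^{1/2}}^2$. If it vanishes at both ends, then $\|u\|_{H^{1/2}_{00}}^2\lesssim\|u\|_{H^{1/2}}^2+\lambda\|u\|_\infty^2$.
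\end{itemize}

\section{Construction of the BDDC preconditioner}

\subsection{Domain decomposition}

The elements are partitioned into $N\ge2$ groups, and $\Omega_i$ is the interior of the union of the closed elements of the $i$-th group. The following hypothesis holds throughout.

\begin{ass}\label{jordan}
Each $\partial\Omega_i$ is a simple closed curve, and $\nu$ equals a constant $\nu_i$ in $\Omega_i$.
\end{ass}

It follows that the elements of $\Omega_i$ at a node form a single \emph{fan}, in which consecutive elements share a side. Let $H_i$ be the diameter of $\Omega_i$ and $h_i$ the smallest diameter of its elements. We set
\[
H/h=\max_iH_i/h_i,\qquad L=1+\log(H/h).
\]
The interface $\Gamma$ is the union of the sides shared by two subdomains. The \emph{vertices} are the nodes of $\Gamma$ that lie on $\partial\Omega$ or on at least three subdomain boundaries. They cut $\Gamma$ into \emph{edges}. Each edge is a simple arc shared by two subdomains. It cannot be a loop, since the two subdomains would then have the same boundary.

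\subsection{Decomposition of the virtual element spaces}

Let $\bV^{(i)}$ be the restriction of $\widehat{\bV}$ to $\Omega_i$, with seminorm $|\bv|_{h,i}^2=\sum_{K\subset\Omega_i}a_h^K(\bv,\bv)$. Let $\bV_\Gamma^{(i)}$ be the space of its traces on $\partial\Omega_i$, and $\bV_I^{(i)}$ the subspace with zero trace. Let $Q_I^{(i)}$ consist of the piecewise constants on $\Omega_i$ with zero mean. As $k\ge2$, the flux through each interior side can be prescribed freely. Therefore
\[
\dv:(\bV_I^{(i)},|\cdot|_{h,i})\to(Q_I^{(i)},\|\cdot\|)
\]
is onto. We denote its singular values by $0<\beta_{i,1}\le\beta_{i,2}\le\cdots$, and the corresponding orthonormal pressures by $q_{i,1},q_{i,2},\dots$. The singular values do not exceed $\alpha_*^{-1/2}$. For $l>\dim Q_I^{(i)}$ we put $\beta_{i,l}=\alpha_*^{-1/2}$ and $q_{i,l}=0$. Thus, for $m\ge0$,
\begin{equation}\label{rightinv}
\begin{gathered}
\text{every }q\in Q_I^{(i)}\text{ orthogonal to }q_{i,1},\dots,q_{i,m}\text{ is the divergence}\\
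\text{of some }\bv\in\bV_I^{(i)}\text{ with }|\bv|_{h,i}\le\beta_{i,m+1}^{-1}\|q\|.
\end{gathered}
\end{equation}
We set $\beta_l=\min_i\beta_{i,l}$. Then $\beta=\beta_1$ is the smallest discrete inf-sup constant of the subdomains. The discrete inf-sup constant of the whole of $\Omega$, for the norm $|\bv|_h^2=\sum_i|\bv|_{h,i}^2$, is denoted by $\beta_\Omega$.

For $\bw\in\bV_\Gamma^{(i)}$, let $\cH_i\bw\in\bV^{(i)}$ be the extension of least seminorm. The energy of the Stokes Schur complement is
\begin{equation}\label{schur}
s_i(\bw)=\min\big\{|\bv|_{h,i}^2:\ \bv\in\bV^{(i)},\ \bv|_{\partial\Omega_i}=\bw,\ \dv\bv\text{ constant in }\Omega_i\big\}.
\end{equation}
On $\bV_\Gamma=\prod_i\bV_\Gamma^{(i)}$ we use the seminorm $|\bw|_S^2=\sum_i\nu_is_i(\bw_i)$. Finally, $X_i$ denotes the space of functions in $H^1(\Omega_i)$ whose trace on each element boundary is continuous and is a polynomial of degree at most $k$ on each side.

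\begin{lemma}\label{lift}
(a) If $\bw\in X_i^2$ vanishes on $\partial\Omega_i\cap\partial\Omega$, then some $\bv\in\bV^{(i)}$ equals $\bw$ on all sides and satisfies $|\bv|_{h,i}\lesssim|\bw|_1$.

(b) We have $\beta_{i,1}\gtrsim\beta(\Omega_i)$ and $\beta_\Omega\gtrsim\beta(\Omega)$.
\end{lemma}

\begin{proof}
(a) By (A1) and (F1), a correction in $[H^1_0(K)]^2$ of seminorm $\lesssim|\bw|_{1,K}$ makes the divergence constant in $K$. The field of least seminorm with the same trace and constant divergence belongs to $\bV_h^K$.

(b) Given $q\in Q_I^{(i)}$, take $\bu\in[H^1_0(\Omega_i)]^2$ with $\dv\bu=q$ and $\beta(\Omega_i)|\bu|_1\le\|q\|$. Take its piecewise linear Scott--Zhang interpolant \cite{sz} on $\cT_h^*$, which vanishes on $\partial\Omega_i$. As in \cite{br}, add quadratic side bubbles that restore the flux of $\bu$ through each side. The estimates for this construction involve only patches of triangles, so the resulting field $\bw$ satisfies $|\bw|_1\lesssim|\bu|_1$. The field given by (a) has the same fluxes, and hence its divergence is $q$. The same argument applies to $\Omega$.
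\end{proof}

\subsection{BDDC preconditioner}

The \emph{primal constraints} are the two velocity components at the vertices and, for each edge $E$, a finite set of linear functionals of the trace on $E$. This set always contains the flux $\int_E\bv\cdot\mathbf{n}$. The space $\widetilde{\bV}_\Gamma$ consists of those $\bv\in\bV_\Gamma$ for which each primal constraint has the same value in all subdomains that share it. Its subspace of continuous traces is $\widehat{\bV}_\Gamma$. On both spaces $|\cdot|_S$ is a norm.

\begin{definition}
For $m\ge0$, the primal set $\Pi_m$ consists of the vertex values, the edge fluxes and, on each edge $E$ shared by $\Omega_i$ and $\Omega_j$, the functionals
\[
\bw\mapsto\int_{\Omega_n}q_{n,l}\,\dv\cH_n(\theta_E\bw),\qquad n\in\{i,j\},\quad1\le l\le m.
\]
Here $\theta_E\bw$ has the degrees of freedom of $\bw$ in the interior of $E$, and all its other degrees of freedom on $\partial\Omega_n$ vanish. Thus $\Pi_0$ is the minimal primal set of \cite{bs,lw}.
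\end{definition}

The average $E_D:\widetilde{\bV}_\Gamma\to\widehat{\bV}_\Gamma$ is defined on an edge shared by $\Omega_i$ and $\Omega_j$ by
\begin{equation}\label{avg}
E_D\bv=\delta_{ij}\bv_i+\delta_{ji}\bv_j,\qquad\delta_{ij}=\frac{\nu_i}{\nu_i+\nu_j}.
\end{equation}
For constant viscosity this is the arithmetic average. In Theorem \ref{sharp} only, we also allow an arbitrary \emph{edgewise scaling} $E_D\bv=\bv_j+D_E(\bv_i-\bv_j)$. Here $D_E$ is any linear operator on the space of traces on $E$ whose primal constraints vanish. Deluxe scaling of the dual unknowns has this form.

Let $Q_0$ be the space of subdomainwise constant pressures with zero mean. The interface operator, its partially assembled version and the preconditioner are
\[
\widehat S=\begin{bmatrix}\widehat S_\Gamma&\widehat B^T\\ \widehat B&0\end{bmatrix},\qquad
\widetilde S=\begin{bmatrix}\widetilde S_\Gamma&\widetilde B^T\\ \widetilde B&0\end{bmatrix},\qquad
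M^{-1}=\begin{bmatrix}E_D&0\\0&I\end{bmatrix}\widetilde S^{-1}\begin{bmatrix}E_D^T&0\\0&I\end{bmatrix}.
\]
The blocks $\widehat S_\Gamma$ and $\widetilde S_\Gamma$ represent $|\cdot|_S^2$. The blocks $\widehat B$ and $\widetilde B$ represent $\sum_iq_i\int_{\partial\Omega_i}\bv_i\cdot\mathbf{n}$ for $q\in Q_0$. Their kernels $\widehat{\bV}_{\Gamma,B}$ and $\widetilde{\bV}_{\Gamma,B}$ consist of the traces with zero net flux out of every subdomain. The conjugate gradient method runs in the benign space $\widehat{\bV}_{\Gamma,B}\times Q_0$. We denote by $\kappa$ the ratio of the extreme eigenvalues of $M^{-1}\widehat S$ on this space, and we recall the reduction of \cite{lw}.

\begin{lemma}\label{kappa}
The smallest eigenvalue on the benign space is $1$, and
\[
\kappa=\max_{0\ne\bv\in\widetilde{\bV}_{\Gamma,B}}|E_D\bv|_S^2/|\bv|_S^2.
\]
\end{lemma}

\begin{proof}
Averaging preserves the edge fluxes, so $\widehat BE_D=\widetilde B$. Hence $E_D$ maps $\widetilde{\bV}_{\Gamma,B}$ into $\widehat{\bV}_{\Gamma,B}$. Let $E_D^*$ be the adjoint of this restriction for $|\cdot|_S$. When $M^{-1}\widehat S$ is applied to a benign pair $(\bu,p)$, the solve with $\widetilde S$ returns a velocity $\widetilde\bu\in\widetilde{\bV}_{\Gamma,B}$ such that $\langle\widetilde\bu,\bw\rangle_S=\langle\bu,E_D\bw\rangle_S$ for all $\bw\in\widetilde{\bV}_{\Gamma,B}$. Thus $\widetilde\bu=E_D^*\bu$. If $\bu=0$, the solve returns $(0,p)$. So $M^{-1}\widehat S$ is block triangular, with diagonal blocks $E_DE_D^*$ and $I$. Finally, $E_DE_D^*\ge I$, because $E_D$ is the identity on $\widehat{\bV}_{\Gamma,B}$.
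\end{proof}

\section{Theoretical estimates}

We regard the nodes and sides in $\overline\Omega_i$ as an electrical network, with energy
\[
\cE_i(u)=\sum_{\text{sides }xy}|u(x)-u(y)|^2.
\]
A nodal function $u$ has a piecewise linear extension $\cI u$ on $\cT_h^*$, whose value at $x_K$ is the mean of the nodal values of $K$. Shape regularity gives $|\cI u|_1^2\lesssim\cE_i(u)$.

Let $\cN_i$ be the set of all nodes on $\partial\Omega_i$, and let $\Sigma_i$ be the Schur complement of the graph Laplacian on $\cN_i$. Then $\sigma_i(u)=u^T\Sigma_iu$ is the least energy of an extension of $u:\cN_i\to\mathbb{R}$. The kernel of $\Sigma_i$ consists of the constants, and its off-diagonal entries are nonpositive by the maximum principle. Hence $\sigma_i(u)=\sum_{x,y}c_{xy}|u(x)-u(y)|^2$ with $c_{xy}\ge0$. It follows that
\begin{equation}\label{disjoint}
\sigma_i\Big(\sum_lw_l\Big)\le2\sum_l\sigma_i(w_l)\qquad\text{if the $w_l$ have disjoint supports,}
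\end{equation}
since each difference involves at most two of the $w_l$.

\begin{definition}
We set
\[
\rho_i=\max_{a,b\in\cN_i}\ \max_{u\text{ nonconstant}}\frac{|u(a)-u(b)|^2}{\sigma_i(u)},\qquad\rho_i^*=\max_I\sigma_i(1_I),
\]
where $I$ runs over the sets of consecutive nodes of $\partial\Omega_i$. We also set $\rho=\max_i\rho_i$ and $\rho^*=\max_i\rho_i^*$.
\end{definition}

The number $\rho_i$ is the largest effective resistance between two boundary nodes, that is, the best constant in a discrete Sobolev inequality. Testing with the indicator of one node shows that $\rho_i\gtrsim1$. We write $\TV(u)$ for the sum of $|u(x)-u(y)|$ over the sides $xy$ of $\partial\Omega_i$. The next lemma uses classical sign properties of planar networks; see for instance \cite{cim}.

\begin{lemma}\label{tv}
For every $u:\cN_i\to\mathbb{R}$,
\[
\rho_i^{-1}\TV(u)\le\|\Sigma_iu\|_{\ell^1}\le\rho_i^*\TV(u).
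\]
\end{lemma}

\begin{proof}
\textit{Upper bound.} The vector $\Sigma_i1_I$ is nonnegative on $I$, is nonpositive elsewhere, and has zero sum. Hence $\|\Sigma_i1_I\|_{\ell^1}=2\sigma_i(1_I)\le2\rho_i^*$ for a set $I$ of consecutive nodes. For $\min u<t<\max u$, let $n(t)$ be the number of maximal sets of consecutive nodes in $\{u>t\}$. Then
\[
u=\min u+\int_{\min u}^{\max u}1_{\{u>t\}}\,dt,\qquad\TV(u)=2\int_{\min u}^{\max u}n(t)\,dt,
\]
and the upper bound follows.

\textit{Lower bound.} Let $a\ne b$ be in $\cN_i$. Let $g_{ab}$ be a nodal function on $\overline\Omega_i$ whose graph Laplacian is $1_{\{a\}}-1_{\{b\}}$. Its boundary values satisfy $\Sigma_ig_{ab}=1_{\{a\}}-1_{\{b\}}$. Thus $\sigma_i(g_{ab})=g_{ab}(a)-g_{ab}(b)$, and this number is at most $\rho_i$.

Let $t$ lie between the extreme values of $g_{ab}$ and not be a nodal value. The sum of the Laplacian over a connected component of $\{g_{ab}>t\}$ is positive, so the component contains $a$. In the same way, every component of $\{g_{ab}<t\}$ contains $b$. Hence both sets are connected, and the extreme values are taken at $a$ and $b$. If $g_{ab}-t$ changed sign four or more times along $\partial\Omega_i$, two disjoint paths in $\overline\Omega_i$ would join two interlacing pairs of boundary points. This is impossible in a closed topological disc. So there are exactly two sign changes, and
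\[
\TV(g_{ab})=2\big(g_{ab}(a)-g_{ab}(b)\big)\le2\rho_i.
\]
For a general $u$, the vector $\Sigma_iu$ has zero sum. It can therefore be written as $\sum t_{ab}(1_{\{a\}}-1_{\{b\}})$, with $t_{ab}\ge0$ and $\sum t_{ab}=\frac12\|\Sigma_iu\|_{\ell^1}$. Then $u-\sum t_{ab}g_{ab}$ is constant on $\cN_i$, which gives the lower bound.
\end{proof}

\begin{lemma}\label{dual}
We have $\rho_i^*\lesssim\rho_i$.
\end{lemma}

\begin{proof}
Let $I$ be a nonempty proper set of consecutive nodes. Exactly two sides $e,e'$ of $\partial\Omega_i$ have just one end in $I$. Let $K,K'$ be the elements of $\Omega_i$ that contain them. For a piecewise constant $q$, let $\cE_i^*(q)$ be the sum of its squared jumps across the interior sides of $\Omega_i$. Define $u(x)$ as the value of $q$ in one element of the fan at the node $x$. The fans have bounded size, so $\cE_i(u)\lesssim\cE_i^*(q)$. For the same reason, $|u(x)-q|_K|^2\lesssim\cE_i^*(q)$ at the nodes $x$ of $K$, and likewise for $K'$. Both elements have a node in $\cN_i$, so
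\[
\big|\,q|_K-q|_{K'}\big|^2\lesssim\rho_i\,\cE_i^*(q).
\]
Represent the functional $q\mapsto q|_K-q|_{K'}$ as a scalar product with the vector of jumps. This gives a flow across the interior sides, with a unit source in $K$ and a unit sink in $K'$, whose sum of squares is $\lesssim\rho_i$. Add a unit inflow through $e$ and a unit outflow through $e'$. The net flow out of every element is now zero. Since $\overline\Omega_i$ is a disc, there is a nodal stream function whose increment along each side is the flow across it. On $\cN_i$ it equals $\pm1_I$ plus a constant. Hence $\sigma_i(1_I)\lesssim2+\rho_i\lesssim\rho_i$.
\end{proof}

For an edge $E$ with consecutive nodes $x_0,\dots,x_n$, we define
\[
(T_Eu)(x_l)=u(x_l)-\Big(1-\frac ln\Big)u(x_0)-\frac ln\,u(x_n).
\]
We extend $T_Eu$ by zero to the boundary nodes of either subdomain that shares $E$. The following lemma replaces both the edge lemma and the extension theorem of the classical theory.

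\begin{lemma}\label{edge}
Fix $j$. For each edge $E\subset\partial\Omega_j$, let $\Omega_{i(E)}$ be either of the two subdomains that share $E$. Then, for all $u:\cN_j\to\mathbb{R}$,
\[
\sum_{E\subset\partial\Omega_j}\sigma_{i(E)}(T_Eu)\le4\rho^*\rho_j\,\sigma_j(u).
\]
\end{lemma}

\begin{proof}
The left-hand side is $u^TAu$, where $A=\sum_ET_E^T\Sigma_{i(E)}T_E$ annihilates the constants. The norm of $T_E$ in $\ell^\infty$ is at most $2$, and so is the norm of $T_E^T$ in $\ell^1$. Moreover, $\TV(T_Eu)$ is at most twice the variation of $u$ along $E$, and distinct edges have no side in common. Both inequalities of Lemma \ref{tv} now give
\[
\|Au\|_{\ell^1}\le2\rho^*\sum_E\TV(T_Eu)\le4\rho^*\TV(u)\le4\rho^*\rho_j\|\Sigma_ju\|_{\ell^1}.
\]
The maximum $\mu$ of $u^TAu/u^T\Sigma_ju$ is attained at a nonconstant $u$ with $Au=\mu\Sigma_ju$. Therefore $\mu\le4\rho^*\rho_j$.
\end{proof}

We now pass from networks to functions with polynomial traces. The next statement also holds for $k=1$.

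\begin{proposition}\label{jump}
Let $u_i\in X_i$, $i=1,\dots,N$, agree at the vertices. Then there are $z_i\in X_i$ that equal $\delta_{ji}(u_i-u_j)$ on each edge shared with a subdomain $\Omega_j$, vanish on the rest of $\partial\Omega_i$, and satisfy
\[
\sum_i\nu_i|z_i|_1^2\lesssim(\rho+\log k)^2\sum_i\nu_i|u_i|_1^2.
\]
\end{proposition}

\begin{proof}
For each node $x$ of $\overline\Omega_j$, let $\bar u_j(x)$ be the mean of $u_j$ over one side of $\overline\Omega_j$ that ends at $x$. Put $g_j(x)=u_j(x)-\bar u_j(x)$. On a side $e$, let $b_{j,e}$ be $u_j$ minus its linear interpolant. The trace and Poincar\'e inequalities show that the means of $u_j$ over two sides of an element $K$ differ by $\lesssim|u_j|_{1,K}$. They also show that, on a side of $K$, the $H^{1/2}$ norm of $u_j$ minus its mean is $\lesssim|u_j|_{1,K}$. We apply the first fact along the fans, and combine the second with (F4). This gives
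\begin{equation}\label{three}
\cE_j(\bar u_j)\lesssim|u_j|_1^2,\qquad\sum_xg_j(x)^2\lesssim\lambda|u_j|_1^2,\qquad\sum_e\|b_{j,e}\|_{H^{1/2}_{00}}^2\lesssim\lambda^2|u_j|_1^2.
\end{equation}

Let $E\subset\partial\Omega_j$ be an edge with ends $x_0,x_n$, and let $i(E)$ be as in Lemma \ref{edge}. Write $T_Eg_j=g'-g''$, where $g'$ equals $g_j$ at the interior nodes of $E$ and vanishes elsewhere. Extension by zero gives $\sigma_{i(E)}(g')\lesssim\sum_{x\in E}g_j(x)^2$. With $G=\max\{|g_j(x_0)|,|g_j(x_n)|\}$ we have $\|g''\|_{\ell^\infty}\le G$ and $\TV(g'')\le4G$. Lemma \ref{tv} then gives $\sigma_{i(E)}(g'')\le4\rho^*G^2$. A node lies on at most two edges of $\Omega_j$. Applying Lemma \ref{edge} to $\bar u_j$, and using Lemma \ref{dual} and \eqref{three}, we obtain
\begin{equation}\label{nodal}
\sum_{E\subset\partial\Omega_j}\sigma_{i(E)}(T_Eu_j)\lesssim(\rho^2+\rho\lambda)\,|u_j|_1^2.
\end{equation}

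Now fix $i$, and let $j=j(E)$ denote the neighbor across the edge $E\subset\partial\Omega_i$. Since $u_i=u_j$ at the ends of $E$, the required values of $z_i$ on $\cN_i$ are
\[
\zeta_i=\sum_E\delta_{ji}(T_Eu_i-T_Eu_j).
\]
Extend $\zeta_i$ to the interior nodes with least energy and apply $\cI$. For each side $e$ of each edge, add an extension of $\delta_{ji}(b_{i,e}-b_{j,e})$ to the triangle of $\cT_h^*$ in $\Omega_i$ with base $e$. We choose it to vanish on the other two sides of this triangle, with seminorm bounded by a constant times the $H^{1/2}_{00}$ norm of the data. The sum $z_i$ belongs to $X_i$ and has the required trace. By \eqref{disjoint},
\[
|z_i|_1^2\lesssim\sum_{E\subset\partial\Omega_i}\delta_{ji}^2\sum_{n\in\{i,j\}}\Big(\sigma_i(T_Eu_n)+\sum_{e\subset E}\|b_{n,e}\|_{H^{1/2}_{00}}^2\Big).
\]
Multiply by $\nu_i$, use $\nu_i\delta_{ji}^2\le\min\{\nu_i,\nu_j\}$, and sum over $i$. The terms that contain a given $u_n$ are bounded by \eqref{three} and by two applications of \eqref{nodal}, one with $\Omega_n$ itself and one with its neighbors. Finally, $\rho^2+\rho\lambda+\lambda^2\lesssim(\rho+\log k)^2$.
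\end{proof}

The last step restores the divergence constraint, as in \cite{bp}.

\begin{theorem}\label{resist}
Under (A1), (A2) and Assumption \ref{jordan}, the primal set $\Pi_m$ gives
\[
\kappa\lesssim\beta_{m+1}^{-2}\,(\rho+\log k)^2.
\]
\end{theorem}

\begin{proof}
Let $\bv\in\widetilde{\bV}_{\Gamma,B}$ and $\bw=\bv-E_D\bv$, so that $\bw_i=\sum_E\delta_{ji}\theta_E(\bv_i-\bv_j)$. Apply Proposition \ref{jump} to each component of the minimizers that define $s_i(\bv_i)$, and then Lemma \ref{lift}(a). This yields
\[
\sum_i\nu_i|\cH_i\bw_i|_{h,i}^2\lesssim(\rho+\log k)^2|\bv|_S^2.
\]
The piecewise constant function $\dv\cH_i\bw_i$ has zero mean by the flux constraints. It is orthogonal to $q_{i,1},\dots,q_{i,m}$ by the other edge constraints. By \eqref{rightinv}, it can be removed by subtracting a field in $\bV_I^{(i)}$. Hence $s_i(\bw_i)\lesssim\beta_{m+1}^{-2}|\cH_i\bw_i|_{h,i}^2$. We conclude by Lemma \ref{kappa}, since $|E_D\bv|_S\le|\bv|_S+|\bw|_S$ and $\beta_{m+1}\lesssim1\lesssim\rho$.
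\end{proof}

Consider also the diffusion equation $-\dv(\nu\nabla u)=f$ with zero boundary values. We discretize it by the conforming virtual elements of degree $k\ge1$ of \cite{basic}, with stability constants $\alpha_*,\alpha^*$; this includes linear finite elements. Let $\kd$ be the largest eigenvalue of its BDDC operator, with vertex constraints and the weights \eqref{avg}. It is the squared energy norm of $E_D$, and all eigenvalues are at least $1$ \cite{mdt}.

\begin{corollary}\label{scalar}
Under (A1), (A2) and Assumption \ref{jordan}, $\kd\lesssim(\rho+\log k)^2$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{jump} to the discrete extensions of least energy. Then replace $z_i$ in each element by the harmonic function with the same trace, which belongs to the virtual space.
\end{proof}

\section{Bounding the resistance}

It remains to bound $\rho$ by the inf-sup constant. Let $\dhyp$ be the hyperbolic distance in $\Omega_i$, and set
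\[
\eta_i=1+\max_{K,K'\subset\Omega_i}\dhyp(x_K,x_{K'}).
\]

\begin{lemma}\label{hyp}
We have $\rho_i\lesssim\eta_i$.
\end{lemma}

\begin{proof}
Let $u$ be a nodal function on $\overline\Omega_i$, and let $a,b\in\cN_i$ be nodes of elements $K,K'$ of $\Omega_i$. Put $t=\dhyp(x_K,x_{K'})$. There is a conformal map $\phi$ of the strip $|\operatorname{Im}z|<\pi/2$ onto $\Omega_i$ with $\phi(0)=x_K$ and $\phi(t)=x_{K'}$. Let $Z=(-r,r)^2$ with $r=\gamma/32$. Since $d(x_K)\le h_K$ and $d(x_{K'})\le h_{K'}$, (F3) gives $\phi(Z)\subset B_K$ and $\phi(t+Z)\subset B_{K'}$.

The function $U=(\cI u)\circ\phi$ has the same Dirichlet integral as $\cI u$. Integration along horizontal lines gives
\[
\int_Z|U(z+t)-U(z)|^2\le2rt\,|U|_1^2\lesssim t\,\cE_i(u).
\]
The squared oscillation of $\cI u$ on $K$ and on $K'$ is $\lesssim\cE_i(u)$. Hence $|u(a)-u(b)|^2\lesssim(1+t)\cE_i(u)$.
\end{proof}

A simply connected planar domain with a positive inf-sup constant is a John domain \cite{jkk}. We need instead a bound on $\eta_i$ that is linear in the inverse of the inf-sup constant. The first step below adapts the derivation of the improved Poincar\'e inequality from Hardy's inequality \cite{duran}. The second is a volume growth argument, of the kind used to bound diameters by eigenvalues \cite{cgy}.

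\begin{lemma}\label{diam}
For every $m\ge0$ we have $\eta_i\lesssim(m+1)\,\beta_{i,m+1}^{-1}\,L$.
\end{lemma}

\begin{proof}
\textit{Step 1.} Let $q$ be Lipschitz, compactly supported in $\Omega_i$, and orthogonal to $1,q_{i,1},\dots,q_{i,m}$. Let $q_h$ be its elementwise mean. Apply \eqref{rightinv} to $q_h$, and (F1) to $q-q_h$ in each element. We obtain $\bv\in[H^1_0(\Omega_i)]^2$ with $\dv\bv=q$ and $|\bv|_1\lesssim\beta_{i,m+1}^{-1}\|q\|$. By (F2),
\[
\|q\|^2=-\int_{\Omega_i}\bv\cdot\nabla q\le4|\bv|_1\|d\,\nabla q\|.
\]
Therefore
\begin{equation}\label{poincare}
\beta_{i,m+1}\|q\|\lesssim\|d\,\nabla q\|.
\end{equation}

\textit{Step 2.} Suppose that two elements $K,K'$ of $\Omega_i$ share a side. The path from $x_K$ to $x_{K'}$ through the midpoint of that side has length $\lesssim h_K$, and $d\gtrsim h_K$ along it. By (F3), $\dhyp(x_K,x_{K'})\le C_0$, where $C_0\ge2$ depends only on $\gamma$. Also by (F3), the hyperbolic ball of radius $1$ about $x_K$ contains a Euclidean disc of radius $\gamma h_K/4$.

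Put $\tau=(\eta_i-1)/(4(m+1))$. If $\tau\le C_0$, the claim follows from $\beta_{i,m+1}\lesssim1$. Otherwise, take two elements $K,K'$ that realize $\eta_i$, and join them by a chain of elements with common sides. The chain contains centers $y_0,\dots,y_{m+1}$ such that $|\dhyp(x_K,y_l)-4l\tau|\le C_0$. The closed hyperbolic balls of radius $\tau$ about these points are disjoint.

Let $V_l(r)$ be the Euclidean area of the hyperbolic ball of radius $r$ about $y_l$. Then
\[
V_l(\tau)/V_l(1)\le\big(4H_i/(\gamma h_i)\big)^2\le2^n
\]
for an integer $n$ with $1\le n\lesssim L$. Set $s=(\tau-1)/n$. For some $r_l\in\{1,1+s,\dots,\tau-s\}$ we have $V_l(r_l+s)\le2V_l(r_l)$. Define
\[
\varphi_l=\min\big\{1,\ \big(r_l+s-\dhyp(y_l,\cdot)\big)_+/s\big\}.
\]
By (F3), $d\,|\nabla\varphi_l|\le2/s$. The gradient vanishes outside a set of area at most $V_l(r_l)\le\|\varphi_l\|^2$. Hence $\|d\,\nabla\varphi_l\|\le(2/s)\|\varphi_l\|$.

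The supports are compact and disjoint, so this inequality holds on the span of $\varphi_0,\dots,\varphi_{m+1}$. The span has dimension $m+2$, and so it contains a nonzero $q$ that satisfies the $m+1$ conditions of Step 1. Now \eqref{poincare} gives $s\lesssim\beta_{i,m+1}^{-1}$. Thus $\tau\le2ns\lesssim\beta_{i,m+1}^{-1}L$.
\end{proof}

\begin{theorem}\label{main}
Let (A1), (A2) and Assumption \ref{jordan} hold. With vertex and flux constraints,
\[
\kappa\le\frac{C}{\beta^4}\bigg(1+\log\Big(\frac{Hk^2}{h}\Big)\bigg)^2.
\]
More generally, the primal set $\Pi_m$ gives $\kappa\le C(m+1)^2\beta_{m+1}^{-4}(1+\log(Hk^2/h))^2$. The constant $C$ depends only on $\gamma$, $\alpha_*$ and $\alpha^*$.
\end{theorem}

\begin{proof}
Lemmas \ref{hyp} and \ref{diam} give $\rho\lesssim(m+1)\beta_{m+1}^{-1}L$. Insert this in Theorem \ref{resist} and use $\beta_{m+1}\lesssim1$.
\end{proof}

We call $\Omega_i$ a \emph{H\"older domain} with constant $A$ if, for some $x_0\in\Omega_i$,
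\[
\dhyp(x,x_0)\le A\big(1+\log(H_i/d(x))\big)\qquad\text{for all }x\in\Omega_i.
\]
Bounded uniform domains are John domains, and simply connected John domains are H\"older domains \cite{gm}.

\begin{corollary}\label{john}
Let (A1), (A2) and Assumption \ref{jordan} hold.

(a) If all subdomains are John domains with constant $c_J$, then $\Pi_0$ gives $\kappa\le C(1+\log(Hk^2/h))^2$.

(b) If all subdomains are H\"older domains with constant $A$, then $\kd\le C(1+\log(Hk^2/h))^2$.

Here $C$ depends only on $\gamma,\alpha_*,\alpha^*$ and on $c_J$ or $A$, respectively.
\end{corollary}

\begin{proof}
For (a), use (F1), Lemma \ref{lift}(b) and Theorem \ref{main}. For (b), $d(x_K)\ge\gamma h_i$ implies $\eta_i\lesssim(1+A)L$. Then use Lemma \ref{hyp} and Corollary \ref{scalar}.
\end{proof}

\section{Lower bounds}

Throughout this section $\nu\equiv1$.

\subsection{Sharpness of the exponent}

\begin{theorem}\label{sharp}
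Fix $k\ge2$. For all integers $r\ge1$ and $J\ge2$ with $2^J\ge r$, there is a decomposition of a square into six convex subdomains, with a quasi-uniform mesh that satisfies (A1) and (A2) for an absolute $\gamma$, such that
\[
\beta\simeq1/r,\qquad L\simeq J,\qquad\kappa\gtrsim\beta^{-4}L^2.
\]
This holds for the primal set $\Pi_0$ and every edgewise scaling. The constants may depend on $k$.
\end{theorem}

\begin{proof}
\textit{The decomposition.} Set $x_l=2^lr$, $R=x_{2J+2}$ and $\Omega=(-2R,2R)^2$. Cut $\Omega$ along $x=r$ and $x=R$. Cut the middle strip along $y=0$ and $y=\pm x/r$. Two of the six subdomains are
\[
\Omega_\pm=\{r<x<R,\ 0<\pm y<x/r\}.
\]
They share an edge $E$ on $y=0$. For all six subdomains, the ratio of inradius to diameter is $\gtrsim1/r$. By (F1) and Lemma \ref{lift}(b), $\beta\gtrsim1/r$.

The three nonvertical cuts divide each vertical line with integer abscissa into segments of length at least $1$. Divide each segment into equal parts of length between $1/2$ and $1$. Triangulate each trapezoid between consecutive lines by joining the nodes of its two vertical sides in order of height. The ends of each connecting segment differ in height by at most $1$. Hence the triangles are uniformly shape regular, with diameters $\simeq1$. It follows that $L\simeq\log R\simeq J$.

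\textit{The test field.} Let $f$ be continuous on $[r,R]$ and linear between consecutive points $x_l$, with
\[
f(x_l)=\min\{l,2J-l\}\quad(0\le l\le2J),\qquad f(x_{2J+1})=-c,\qquad f(R)=0.
\]
Choose $c$ so that $\int_r^Rf=0$. The positive part of $f$ has integral at most $\sum_{l<2J}(2J-l)x_l\le2x_{2J}$, and the negative part has integral $\frac32cx_{2J}$. Thus $0<c\le4/3$.

The field $\bt=(0,f(x))$ is divergence free and linear on each element of $\Omega_\pm$, so it lies in the virtual space. It vanishes at the vertices of $\Omega_\pm$ and has zero flux through each of their edges. Let $\bv^\pm$ have component $\bt$ on $\partial\Omega_\pm$ and zero components on the other five subdomains. Then $\bv^\pm\in\widetilde{\bV}_{\Gamma,B}$, and
\begin{equation}\label{small}
|\bv^\pm|_S^2\lesssim\frac1r\int_r^Rxf'(x)^2\,dx=\frac{3}{2r}\sum_l\big(f(x_{l+1})-f(x_l)\big)^2\lesssim\frac Jr.
\end{equation}

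\textit{The average.} For a trace $\mathbf{g}=(g_1,g_2)$ on $E$, define a seminorm $\Phi$ by
\[
\Phi(\mathbf{g})^2=r^3\int_r^R\Big|\int_r^xg_2\Big|^2\,\frac{dx}{x^3}.
\]
If $2\le l\le J$ and $x_l\le x\le x_{l+1}$, then $\int_r^xf\ge(l-1)x_{l-1}\ge(l-1)x/4$. Hence $\Phi(\bt)^2\gtrsim r^3J^3$. For every edgewise scaling, the traces $\bt^\pm=(E_D\bv^\pm)|_E$ add up to $\bt$. So one of the two signs satisfies $\Phi(\bt^\pm)\ge\Phi(\bt)/2$, and we fix that sign.

The trace $E_D\bv^\pm$ vanishes on $\partial\Omega_\mp\setminus E$. Let $\bw=(w_1,w_2)$ be its minimizing extension \eqref{schur} to $\Omega_\mp$, which is divergence free. Let $Y_x$ be the vertical section of $\Omega_\mp$ at $x$. It has length $x/r$, and $w_1$ vanishes at one of its ends. The divergence theorem and the Cauchy--Schwarz inequality give, for almost every $x$,
\[
\Big|\int_r^xt_2^\pm\Big|^2=\Big|\int_{Y_x}w_1\,dy\Big|^2\le\Big(\frac xr\Big)^3\int_{Y_x}|\partial_yw_1|^2\,dy.
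\]
Consequently $|E_D\bv^\pm|_S^2\gtrsim|\bw|_1^2\ge\Phi(\bt^\pm)^2\gtrsim r^3J^3$. By \eqref{small} and Lemma \ref{kappa},
\[
\kappa\gtrsim r^4J^2\gtrsim\beta^{-4}L^2.
\]
For the arithmetic average, comparison of $\kappa\gtrsim r^4J^2$ with Theorem \ref{main} gives $\beta\lesssim1/r$.
\end{proof}

\subsection{Necessity of the inf-sup condition}

The next bound holds for every decomposition and every choice of primal constraints in the sense of Section 4.3.

\begin{theorem}\label{necessary}
If $\partial\Omega_i$ carries at most $m$ primal constraints, then the arithmetic average gives
\[
\kappa\ge\frac{\beta_\Omega^2}{9\,\beta_{i,m+1}^2}.
\]
\end{theorem}

\begin{proof}
If $m\ge\dim Q_I^{(i)}$, the right-hand side is less than $1$. Otherwise, let $q$ be in the span of $q_{i,1},\dots,q_{i,m+1}$, extended by zero to $\Omega$. Let $\bz\in\widehat{\bV}$ be the solution of $\dv\bz=q$ of least norm, so that $\beta_\Omega|\bz|_h\le\|q\|$. It depends linearly on $q$. We can therefore choose $q\ne0$ such that all primal constraints of $\bz$ on $\partial\Omega_i$ vanish.

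Set $\bv_i=0$, and $\bv_j=\bz|_{\partial\Omega_j}$ for $j\ne i$. Since $\bz$ is divergence free outside $\Omega_i$, we have $\bv\in\widetilde{\bV}_{\Gamma,B}$ and $|\bv|_S\le|\bz|_h$. On $\partial\Omega_i$ we have $E_D\bv=\bz/2$. Its minimizing extension $\bw$ to $\Omega_i$ is divergence free, and $|\bw|_{h,i}\le\sqrt\kappa\,|\bz|_h$ by Lemma \ref{kappa}. The field $\bz-2\bw$ belongs to $\bV_I^{(i)}$ and has divergence $q$. As $q$ lies in the span of the first $m+1$ singular pressures,
\[
\|q\|^2=\int_{\Omega_i}q\dv(\bz-2\bw)\le\beta_{i,m+1}\|q\|\,|\bz-2\bw|_{h,i}\le\frac{\beta_{i,m+1}}{\beta_\Omega}(1+2\sqrt\kappa)\|q\|^2.
\]
The claim follows from $1+2\sqrt\kappa\le3\sqrt\kappa$.
\end{proof}

\begin{corollary}\label{iff}
Fix $\Omega$, $k$, $\gamma$, $\alpha_*$ and $\alpha^*$. Consider a family of meshes and decompositions that satisfy Assumption \ref{jordan}, with a bounded number of edges per subdomain, and use the arithmetic average. The following statements are equivalent, all constants being uniform over the family.
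\begin{itemize}
\item[(i)] Some choice of boundedly many primal constraints per edge gives $\kappa\le CL^s$, for some $C$ and $s$.
\item[(ii)] There are $m$, $c>0$ and $s'$ such that $\beta_{m+1}\ge cL^{-s'}$.
\end{itemize}
\end{corollary}

\begin{proof}
Under (i), the number of constraints on each $\partial\Omega_i$ is bounded by some $m$. Theorem \ref{necessary} and Lemma \ref{lift}(b) then give (ii). Under (ii), use $\Pi_m$ and Theorem \ref{main}.
\end{proof}

\subsection{Comparison with scalar diffusion}

For diffusion, the resistance plays the role that the inf-sup constant plays above. The following is a partial converse of Corollary \ref{scalar}.

\begin{proposition}
If $\overline\Omega_i\subset\Omega$ and $\Omega_i$ has $n_i$ vertices, then $\kd\gtrsim\rho_i/(n_iL)$.
\end{proposition}

\begin{proof}
Put $\ell=\rho_i/(n_i+1)$. Since $\kd\ge1$, we may assume $\ell\ge6$. Let $a,b$ realize $\rho_i$, and let $g=g_{ab}$ be as in the proof of Lemma \ref{tv}. The identity $u(a)-u(b)=u^T\Sigma_ig$ and the Cauchy--Schwarz inequality show that $g(a)-g(b)=\rho_i$. Sum the Laplacian of $g$ over $\{g>t\}$. For almost every $t\in(g(b),g(a))$, this shows that the increments $|g(x)-g(y)|$ on the sides crossing the level $t$ add up to $1$. In particular, all increments are at most $1$.

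Choose an open interval $P\subset(g(b),g(a))$ of length $\ell$ that contains no vertex value of $g$. The function $u=\operatorname{dist}(g,\mathbb{R}\setminus P)$ vanishes at the vertices, and
\[
\cE_i(u)\le\sum_{xy}|g(x)-g(y)|\;\big|[g(x),g(y)]\cap P\big|=\ell.
\]
At some boundary node $u\ge(\ell-1)/2$. The mean of $\cI u$ over a boundary side at this node exceeds its mean over a boundary side at a vertex by at least $(\ell-3)/2\ge\ell/4$.

Take the trace of $\cI u$ on $\partial\Omega_i$, and zero on the other subdomains. Its energy is $\lesssim\ell$, and its average equals $\cI u/2$ on $\partial\Omega_i$. For $U\in H^1_0(\Omega)$, extended by zero, the means over two sides of $\partial\Omega_i$ differ by $\lesssim L^{1/2}|U|_1$. This follows by comparing them with means over circles of radii between $\gamma h_i$ and $2H_i$. So the average has energy $\gtrsim\ell^2/L$, and $\kd\gtrsim\ell/L$.
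\end{proof}

\begin{example}\label{chain}
Incompressibility restricts the admissible subdomains. Fix $k\ge2$, and cover $\Omega=(0,4)^2$ by square cells of side $h=1/n$, with $n\ge4$. Let $\Omega_1$ consist of the squares $[l,l+1]^2$, $0\le l\le3$, joined by the three cells $[l,l+h]\times[l-h,l]$, $1\le l\le3$. Let $\Omega_2$ and $\Omega_3$ be the regions above and below $\Omega_1$. Assumption \ref{jordan} holds.

The resistance between two nodes of an $n\times n$ grid is $\lesssim\log n$, also if a corner cell is removed. Each of the three networks is a connected union of boundedly many such grids and single cells. Hence $\rho\lesssim L$, and $\kd\lesssim L^2$.

For the Stokes problem with $\Pi_0$, all vertices lie on $\partial\Omega$, so $\partial\Omega_1$ carries only two nontrivial constraints, the two fluxes. Attach each joining cell to the square on its left. The pressures in $Q_I^{(1)}$ that are constant on the four resulting pieces form a space of dimension $3$. They jump only across three sides of length $h$, each belonging to a joining cell. A field $\bv\in\bV_I^{(1)}$ vanishes on two sides of such a cell, so $|\int q\dv\bv|\lesssim h\|q\|\,|\bv|_{h,1}$ for these pressures. Thus $\beta_{1,3}\lesssim h$, and Theorem \ref{necessary} gives $\kappa\gtrsim h^{-2}$.
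\end{example}

\section{Conclusions}

On planar subdomains bounded by simple closed curves, the subdomain inf-sup constant is the only geometric quantity needed to bound the BDDC condition number for divergence free virtual elements on shape regular meshes. It can be computed from local eigenvalue problems, and its worst-case exponent is exactly four. Ragged interfaces can therefore spoil the log-squared bound only by making this constant small. For scalar diffusion the discrete Sobolev inequality is enough, and it allows narrow necks that are harmful for incompressible flow.

The argument relies on planarity. It does not cover three dimensions, subdomains with holes, viscosities that vary inside a subdomain, or the formulation with the symmetric gradient.

\end{document}
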